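\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SO}{\texttt{SAROS}}
\newcommand{\LB}{\texttt{LOBE}}

\title{Learning over Click-Terminated Blocks: $k$ Clicks per User Are Necessary and Sufficient for $k$-Dimensional Item Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential recommenders such as \SO{} cut each session into blocks, each a run of non-clicked items ended by a click, and keep a user only if the number of blocks reaches a threshold. We determine how many blocks are needed. We consider $N$ users and $M$ items with unknown $k$-dimensional embeddings, logistic clicks, and an unknown exposure policy that depends on the user and may exclude a negligible fraction of item lists. For $k\ge3$ the threshold is exactly $k$. With $b\ge k$ blocks per user, the item embeddings can be recovered with mean squared error $(M/N)N^{o(1)}$, which is nearly the parametric rate. With $b<k$, no estimator does better than $N^{-o(1)}$. For every $b\ge3$ our upper and lower bounds also agree on the exponent of $\log N$ in the sub-polynomial factor. The estimator never fits a user vector, needs no propensity scores, and tolerates bots. The results are statistical: the estimator is not computationally efficient.
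\end{abstract}

\section{Introduction}

This paper asks how many clicks a recommender must observe from each user in order to learn its item embeddings. The question comes from \SO{} \cite{saros21,saros22}, which fits user and item vectors over blocks of non-clicked items followed by a clicked one, and discards users with fewer than $b$ blocks. There, $b$ is chosen from the empirical distribution of activity. The analysis shows convergence to a stationary point of a ranking loss, but does not say whether such data determine the embeddings.

There are two reasons for doubt. Each user brings $k$ new unknowns and a bounded number of clicks, so the error in the user vectors does not vanish as users accumulate. This is the incidental parameter problem \cite{neyman}. Moreover, the content of a block is correlated with the user, because recommendations are personalized and because a block stops at a click.

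We show that stopping at a click is also what makes the problem solvable. Let $\Risk$ be the minimax mean squared error for the item embeddings, with $M$ polynomial in $N$. For $k\ge3$ we prove
\[
\Risk=\frac MN\,N^{o(1)}\quad\text{if } b\ge k,
\qquad\qquad
\Risk=N^{-o(1)}\quad\text{if } b<k .
\]
To our knowledge, this is the first nearly parametric guarantee for a low-rank choice model with a bounded number of clicks per user and unknown user-dependent exposure. Section~\ref{sec:results} compares it with earlier work.

The threshold comes from a competition between two exponents. A session whose $b$ blocks all have length $\ell$ has probability $e^{-O(\ell)}$. It admits $\ell^b$ click patterns, and their probabilities are the values of one analytic function of $k$ variables. So many values control a polynomial of degree about $\ell^{b/k}$. This eliminates the unknown user up to an error of roughly $\exp(-\ell^{b/k}\log\ell)$, which decays faster than the probability of the session exactly when $b\ge k$.

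\section{Framework and Problem Setting}

\subsection{Learning Objective}

Item $i\in[M]$ has an embedding $I_i\in[0,1]^k$, and we call $I=(I_i)_{i\in[M]}$ the \emph{catalog}. A user has a vector $U\in\mathbb R^k$ with $|U|\le R$, where $|\cdot|$ is the Euclidean norm, and produces $b$ blocks. We shuffle each block uniformly and record where the click lands. A session is then a \emph{list} $\lambda=(\calB_1,\dots,\calB_b)$, with $\calB_t\in[M]^{\ell_t}$, together with a \emph{pattern} $y\in\prod_t[\ell_t]$. We write $|\lambda|=\sum_t\ell_t$. The click model is
\begin{equation}\label{eq:model}
\mathbb P(y\mid U,\lambda)=\frac{e^{U\cdot s(y)}}{Z(U)},\qquad
s(y)=\sum_{t=1}^b I_{\calB_t(y_t)},\qquad Z(U)=\sum_y e^{U\cdot s(y)} .
\end{equation}
For one block of two items, the negative logarithm of \eqref{eq:model} is the unregularized pairwise loss of \cite{rendle,saros22}.

Model \eqref{eq:model} follows from a simple browsing process. In block $t$, items are drawn independently from an exposure law $\rho_t(\cdot\mid U)$ until one is clicked. Item $i$ is clicked with probability $p_i$, where $p_i/(1-p_i)=e^{a_t(U)+U\cdot I_i}$ and $a_t$ is a local context. The shuffled block $(i_1,\dots,i_\ell)$ with its click at position $j$ then has probability
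\begin{equation}\label{eq:browse}
\frac1\ell\, e^{a_t(U)+U\cdot I_{i_j}}\prod_{r=1}^{\ell}\rho_t(i_r\mid U)(1-p_{i_r}).
\end{equation}
Exposure and context cancel when we condition on the block. Equation \eqref{eq:model} remains true if sessions are logged with a probability that depends on $(U,\lambda)$.

Let $\pi$ be the law of $\lambda$, and $\mu_\lambda$ the law of $U$ given $\lambda$. Both are unknown. We draw $N$ independent sessions. An adversary, who models bots, sees them and replaces at most $\varepsilon N$ by arbitrary records. An invertible affine change of the catalog can be absorbed in $U$, so we measure the error of an estimate $\hat I$ by
\[
d(\hat I,I)^2=\min_{A\ \mathrm{affine}}\ \frac1M\sum_{i=1}^M|I_i-A(\hat I_i)|^2 .
\]

Throughout, $k,b,R$ and a small $\kappa>0$ are fixed, $N^\kappa\le M\le N^{1-\kappa}$, and $N$ is large. The letters $c,C$ denote positive constants that depend only on $k,b,R,\kappa$ and may change between occurrences.

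The \emph{grid of order $H$} divides $[0,1]^k$ into $H^k$ equal cells. A catalog is \emph{well spread} if, whenever $H^k\le\sqrt M$, each cell holds between $\kappa M/H^k$ and $M/(\kappa H^k)$ items. Opposite corner cells of the grid of order $4$ show that such a catalog has covariance at least $c\,\Id$. Finally, $\calM_\lambda$ is the set of laws on $\{|U|\le R\}$ with covariance at least $\kappa|\lambda|^{-1/\kappa}\Id$. This set is convex and weakly compact.

\subsection{Algorithm \LB}

The long-block estimator \LB{} has one parameter, an integer $\ell$. It uses only \emph{$\ell$-lists}, in which all $b$ blocks have length $\ell$.

For a catalog $I$ and an $\ell$-list $\lambda$, let $\calK(I,\lambda)\subset\mathbb R^{\ell^b}$ be the set of laws of $y$ obtained by averaging \eqref{eq:model} over some $\mu\in\calM_\lambda$. It is compact and convex. For two catalogs, let $P\in\calK(I,\lambda)$ and $P'\in\calK(I',\lambda)$ be a closest pair, and set
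\[
\eta_{I,I'}(\lambda)=|P'-P|,\qquad
T_{I,I'}(\lambda,y)=\Big\langle P'-P,\ e_y-\frac{P+P'}2\Big\rangle ,
\]
where $e_y$ is the indicator vector of $y$. We use the same pair for $(I',I)$, so $T_{I',I}=-T_{I,I'}$. On all other lists, $\eta$ and $T$ are zero.

Let $\calN$ be a set of well-spread catalogs that approximates every well-spread catalog within $N^{-2}$ in each coordinate. We can take $\log|\calN|\le CM\log N$. The output is
\[
\hat I\in\arg\min_{I\in\calN}\ \max_{I'\in\calN}\ \sum_{u=1}^N T_{I,I'}(\lambda_u,y_u).
\]
Building an estimator from tests between convex sets is the method of Le Cam and Birg\'e \cite{birge}. What has to be proved is that the sets $\calK(I,\lambda)$ of different catalogs are far enough apart.

\subsection{Convergence Analysis}

Both of our bounds are stated under the following hypothesis.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The catalog is well spread.
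\item $\mu_\lambda\in\calM_\lambda$ whenever $\pi(\lambda)>0$.
\item $\pi(\lambda)\ge(\kappa/M)^{|\lambda|}$ outside a set $\calE$ of exceptional lists. For every $\ell$, every position and every item, at most a fraction $\ell^{-\log\ell}$ of the $\ell$-lists with that item at that position are exceptional.
\end{enumerate}
\end{assumption}

The second condition says that a list reveals its user at most to polynomial precision. The third is an overlap condition. It lets the platform exclude rare combinations of items, as a deduplication rule would.

Consider the browsing process in which $U$ has a density between $c$ and $C$ on the ball, $\rho_t\ge c/M$, $|a_t|\le C$, and both $a_t$ and $\log\rho_t(i\mid\cdot)$ are $C$-Lipschitz. It satisfies the last two conditions with $\calE=\emptyset$, for small $\kappa$. The third condition follows from \eqref{eq:browse}. For the second, the log-likelihood of $\lambda$ is $C|\lambda|$-Lipschitz in $U$. Hence $\mu_\lambda$ has density at most $C|\lambda|^k$, and variance at least $c|\lambda|^{-2k}$ in every direction. In this process the mean session length is bounded.

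\begin{theorem}\label{thm:upper}
Let $b\ge3$ and $C\le\ell\le\log N$. Under Assumption~\ref{ass}, with probability at least $1-1/N$, the output of \LB{} satisfies
\[
d(\hat I,I)^2\le e^{C\ell}\Big(\frac{M\log N}{N}+\varepsilon\Big)
+\exp\big(-c\,\ell^{b/k}(\log\ell)^{1-1/k}\big).
\]
\end{theorem}

The proof uses three lemmas. The first says that the points $s(y)$ of a long list fill space.

\begin{lemma}\label{lem:cover}
Fill $b\ge2$ blocks with $\ell-2$ independent uniform items each, from a well-spread catalog, where $C\le\ell\le\log N$. With probability at least $1/2$, every point of $[0.1,b-0.1]^k$ is within $h=C(\log\ell)^{1/k}\ell^{-b/k}$ of some $s(y)$.
\end{lemma}

\begin{proof}
Replace each drawn embedding by an independent uniform point of its cell in the grid of order $\ell^b$. The sums move by $O(\ell^{-b})$, and the new points are i.i.d.\ with density in $[\kappa,1/\kappa]$. Put $r=(C_0\log\ell)^{1/k}\ell^{-b/k}$, and call the sums over the first $b-1$ blocks \emph{partial}.

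Two events hold with probability $1-o(1)$ as $\ell\to\infty$. First, each of these $b-1$ blocks has at least $c\ell$ points in every cell of the grid of order $20b^2$. Second, only $o(\ell^{b-1})$ partial sums lie within $2r$ of another one. Indeed, the expected number of such pairs is at most $C\ell^{2b-2}r^k=O(\ell^{b-2}\log\ell)$.

Assume both events and fix $z\in[0.1,b-0.1]^k$. If a partial sum $w$ uses only points in the cell of $z/b$, then $z-w$ lies in the unit cube, at distance at least $1/(20b)$ from its boundary. So the unit cube contains $c\ell^{b-1}$ disjoint balls of radius $r$ centred at points $z-w$. The last block misses all of them with probability at most $\exp(-c\ell^br^k)=\ell^{-cC_0}$, where $c$ does not depend on $C_0$. Take $C_0$ large and apply a union bound over an $r$-net of $O(\ell^b)$ points $z$.
\end{proof}

The second lemma controls a polynomial by its values on a net. Sharper results of this kind are known in one variable \cite{rakhmanov}. We use two classical facts about a univariate polynomial $q$ of degree at most $n$ \cite{borwein}. Bernstein's inequality states that $|q'(x)|\le n\max_{[\alpha,\beta]}|q|/\sqrt{(x-\alpha)(\beta-x)}$ for $\alpha<x<\beta$. Chebyshev's inequality gives $\max_{[-1,1]}|q|\le4^n\max_{[-1/2,1/2]}|q|$.

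\begin{lemma}\label{lem:poly}
Let $p$ be a polynomial on $\mathbb R^k$ of degree at most $D\ge1$. Suppose $|p|\le\alpha$ on a set that comes within $1/(32D)$ of every point of the unit ball. Then $|p(0)|\le2\alpha$ and $|\nabla p(0)|\le6D\alpha$.
\end{lemma}

\begin{proof}
Let $W(s)=p(s)(1-|s|^2)^D$, and let $w$ be the maximum of $|W|$ on the unit ball. We may assume $w>0$. On the ball of radius $1/2$ we have $|p|\le(4/3)^Dw$. Chebyshev's inequality on diameters gives $|p|\le(16/3)^Dw$ on the unit ball. So $w$ is attained at a point with $1-|s|^2\ge1/8$.

Bernstein's inequality on the chords through $s$ gives $|\nabla W(s)|\le3Dw/\sqrt{1-|s|^2}$. Within distance $1/32$ of the maximizer we have $1-|s|^2\ge1/16$, so $|\nabla W|\le12Dw$ there. Thus $w\le\alpha+12w/32$, and $w\le2\alpha$. Finally, $p$ and $W$ have the same value and gradient at $0$.
\end{proof}

The third lemma is an $L^2$ form of Whitney's inequality \cite{whitney}. It serves here as a linearity test in the sense of \cite{blr}.

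\begin{lemma}\label{lem:affine}
Let $X_1$ and $X_2$ be independent and uniform on $[0,1]^k$ and $Q=[1/4,3/4]^k$ respectively. If $\varphi\in L^2([0,1]^k)$ is orthogonal to the affine functions, then
\[
\E\Big(\varphi(X_1)+\varphi(X_2)-2\varphi\big(\tfrac{X_1+X_2}2\big)\Big)^2\ge c\,\|\varphi\|_2^2 .
\]
\end{lemma}

\begin{proof}
Otherwise there are such $\varphi_n$ of norm one for which the left side tends to zero. The operator $S\varphi(x)=\E[2\varphi(\frac{x+X_2}2)-\varphi(X_2)]$ has a bounded kernel, so it is compact. By Jensen's inequality, $\|\varphi_n-S\varphi_n\|_2\to0$. Hence a subsequence converges in $L^2$ to some $\varphi$ of norm one, orthogonal to the affine functions, with $\varphi(x)+\varphi(x')=2\varphi(\frac{x+x'}2)$ for almost all $x\in[0,1]^k$ and $x'\in Q$.

Mollifications of $\varphi$ satisfy this identity everywhere on slightly smaller cubes inside $Q$, so $\varphi$ is affine on $Q$. For every $x$, the points $x'\in Q$ with $\frac{x+x'}2\in Q$ have positive measure. So $\varphi$ is affine almost everywhere, a contradiction.
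\end{proof}

We now prove the separation. It is global: the two catalogs need not be close.

\begin{proposition}\label{prop:sep}
Let $b\ge3$ and $C\le\ell\le\log N$, and let $\pi$ satisfy the third condition of Assumption~\ref{ass}. For all well-spread $I$ and $I'$,
\[
d(I,I')^2\le e^{C\ell}\,\E_\pi\eta_{I,I'}^2+\exp\big(-c\,\ell^{b/k}(\log\ell)^{1-1/k}\big).
\]
\end{proposition}

\begin{proof}
Let $A(x)=Lx+x_0$ attain $\delta=d(I,I')$, and put $\Delta_i=I'_i-A(I_i)$. Since $I$ has covariance at least $c\,\Id$, the quantities $\|L\|$, $|x_0|$ and $|\Delta_i|$ are at most $C$. Primes mark objects built from $I'$.

For an $\ell$-list $\lambda$, let $\Delta(y)$ be the sum of $\Delta_i$ over the clicked items, and let $\delta_\lambda$ be the sum of $|\Delta_i|$ over all positions. With $A_b(s)=Ls+bx_0$, we have
\[
s'(y)=A_b(s(y))+\Delta(y),\qquad |\Delta(y)|\le\delta_\lambda .
\]
All points of $\mathbb R^k$ considered below lie in a ball of radius $C$.

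\emph{Step 1: the log-ratio of the two models has a small gradient.}
Let $\mu,\mu'\in\calM_\lambda$ give the closest pair $P,P'$. Define
\[
G(s)=\int\frac{e^{U\cdot s}}{Z(U)}\,d\mu(U),\qquad \Lambda=\log G,
\]
and define $G',\Lambda'$ in the same way. Then $P(y)=G(s(y))$ and $P'(y)=G'(s'(y))$. Both $\ell^bG$ and $\ell^bG'$ lie between $c$ and $C$, so
\[
\xi:=\max_y|\Lambda(s(y))-\Lambda'(s'(y))|\le C\ell^b\eta(\lambda).
\]
The gradient and Hessian of $\Lambda'$ are the mean and covariance of $U$ after reweighting $\mu'$ by a density between $c$ and $C$. Therefore
\begin{equation}\label{eq:hess}
|\nabla\Lambda'|\le R,\qquad \gamma\,\Id\preceq\nabla^2\Lambda'\preceq R^2\,\Id,\qquad\gamma=c\,\ell^{-1/\kappa}.
\end{equation}

Put $\psi=\Lambda'\circ A_b-\Lambda$ and $F=\ell^b(G'\circ A_b-G)$. Then $|F|\le C|\psi|$ and $|\nabla\psi|\le C(|F|+|\nabla F|)$. At every point $s(y)$ we have $|\psi|\le\xi+R\delta_\lambda$. Directional derivatives of $F$ of order $n$ are at most $C^{n+1}$. So $F$ differs from its Taylor polynomial of degree $D$, about any centre, by at most $\tau=(C/D)^D$.

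Call $\lambda$ \emph{covering} if positions $3,\dots,\ell$ of its blocks satisfy the conclusion of Lemma~\ref{lem:cover} for $I$. Take $D=\lfloor1/(320h)\rfloor$. For a covering list, apply Lemma~\ref{lem:poly} to the Taylor polynomial on the ball of radius $0.1$ around each centre. This gives
\begin{equation}\label{eq:grad}
|\nabla\psi|\le CD(\xi+\delta_\lambda+\tau)\quad\text{on }[0.2,b-0.2]^k .
\end{equation}

\emph{Step 2: additive relations pass from $I$ to $\Delta$.}
Let $H_1=\lceil C/\gamma\rceil$ with $C$ large. Let $H\ge\max(D,H_1)$ be a power of $\ell$, to be fixed below. We define a law $\nu$ on $\ell$-lists as follows.
\begin{itemize}
\item Draw $X_1,X_2$ as in Lemma~\ref{lem:affine}, and put $X_3=X_4=(X_1+X_2)/2$.
\item For $r=1,\dots,4$, independently draw $i_r$ uniformly among the items whose $I$-embedding lies in the cell of $X_r$ in the grid of order $H$. Put $v=\Delta_{i_1}+\Delta_{i_2}-\Delta_{i_3}-\Delta_{i_4}$.
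\item Let $z$ be the centre of the cube and $e=v/|v|$, or a fixed unit vector if $v=0$. Draw $j_1$ and $j_2$ uniformly among the items whose $I'$-embedding lies in the cell of $z+e/4$ and of $z$ respectively, in the grid of order $H_1$.
\item Begin blocks $1,2,3$ with $(i_1,i_3)$, $(i_2,i_4)$ and $(j_1,j_2)$. Fill all other positions with independent uniform items.
\end{itemize}

Suppose the resulting list is covering. For $r=1,2$, let the pattern $y$ click $i_1,i_2,j_r$, and let $\tilde y$ click $i_3,i_4,j_r$. Both click the first item of every further block. The points $s=s(y)$ and $\tilde s=s(\tilde y)$ satisfy $|s-\tilde s|\le C/H$. They lie in $[0.2,b-0.2]^k$ because $X_2\in Q$.

Put $w_r=s'(\tilde y)$, so that $w_r+v=A_b(\tilde s)+\Delta(y)$. By the upper Hessian bound in \eqref{eq:hess},
\begin{align*}
g_r&:=\Lambda'(w_r+v)-\Lambda'(w_r)\\
&=\big[\Lambda'(A_b(\tilde s)+\Delta(y))-\Lambda'(A_b(s)+\Delta(y))\big]
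+\big[\Lambda'(s'(y))-\Lambda'(s'(\tilde y))\big]\\
&=\big[\Lambda'(A_b(\tilde s))-\Lambda'(A_b(s))+O(\delta_\lambda/H)\big]
+\big[\Lambda(s)-\Lambda(\tilde s)+O(\xi)\big]\\
&=\psi(\tilde s)-\psi(s)+O(\xi+\delta_\lambda/H).
\end{align*}
So \eqref{eq:grad} gives $|g_r|\le C(\xi+\tau+D\delta_\lambda/H)$.

On the other hand, $w_1-w_2=I'_{j_1}-I'_{j_2}=e/4+O(1/H_1)$. The difference $g_1-g_2$ is an average of $(w_1-w_2)^\top(\nabla^2\Lambda')\,v$ over a parallelogram. By \eqref{eq:hess} and the choice of $H_1$, it is at least $\gamma|v|/8$. Hence, on covering lists,
\begin{equation}\label{eq:v}
|v|\le\frac C\gamma\Big(\ell^b\eta(\lambda)+\tau+\frac{D\delta_\lambda}H\Big).
\end{equation}

\emph{Step 3: averaging over lists.}
Let $\varphi(x)$ be the mean of $\Delta_i$ over the items whose $I$-embedding lies in the cell of $x$ in the grid of order $H$. Let $A_1$ be the $L^2$ projection of $\varphi$ on the affine maps. Its coefficients are at most $C\delta$.

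Given $X_1,X_2$, the mean of $v$ is $\varphi(X_1)+\varphi(X_2)-2\varphi(X_3)$, and its variance is at least that of $\Delta_{i_1}$. Applying Lemma~\ref{lem:affine} to each coordinate of $\varphi-A_1$ gives
\[
\E_\nu|v|^2\ge\E|\Delta_{i_1}-\varphi(X_1)|^2+c\,\E|\varphi(X_1)-A_1(X_1)|^2\ge c\,\E|\Delta_{i_1}-A_1(X_1)|^2 .
\]
We have $|A_1(X_1)-A_1(I_{i_1})|\le C\delta/H$. Each item is drawn as $i_1$ with probability at least $\kappa/M$, so the minimality of $A$ gives $\E|\Delta_{i_1}-A_1(I_{i_1})|^2\ge\kappa\delta^2$. Thus $\E_\nu|v|^2\ge c\delta^2$.

By construction, $\nu(\lambda)\le(H^k/\kappa)^6M^{-b\ell}$. Also $|v|^2\le4\sum_r|\Delta_{i_r}|^2$. The condition on $\calE$, applied at each of the four positions, gives
\[
\E_\nu\big[|v|^2\,\mathbf 1_{\calE}\big]\le CH^{6k}\ell^{-\log\ell}\,\delta^2=o(1)\,\delta^2 .
\]
The covering event is independent of $v$ and has probability at least $1/2$. So the expectation of $|v|^2$ over covering, non-exceptional lists is still at least $c\delta^2$.

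At each position, each item has $\nu$-probability at most $CH_1^k/M$. Hence $\E_\nu\delta_\lambda^2\le C\ell^2H_1^k\delta^2$. Outside $\calE$ we have $\nu\le CH^{6k}\kappa^{-b\ell}\pi$. Squaring \eqref{eq:v} and averaging, we obtain
\[
c\,\delta^2\le\frac C{\gamma^2}\Big(\ell^{2b}H^{6k}\kappa^{-b\ell}\,\E_\pi\eta^2+\tau^2+\frac{D^2\ell^2H_1^k}{H^2}\,\delta^2\Big).
\]
The quantities $1/\gamma$, $D$ and $H_1$ are bounded by powers of $\ell$ that do not depend on $H$. We can therefore take $H$ to be a fixed power of $\ell$ for which the last term is absorbed on the left. The grids used have at most $\sqrt M$ cells, since $\ell\le\log N$. Finally, $\log(1/\tau)=D\log(D/C)\ge c\,\ell^{b/k}(\log\ell)^{1-1/k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $I^\circ\in\calN$ approximate the true catalog. Fix $I'\in\calN$, and write $T$ and $\eta$ for the pair $(I^\circ,I')$. Since $P$ is the projection of $P'$ on $\calK(I^\circ,\lambda)$, every $\tilde P$ in this set satisfies $\langle P'-P,\tilde P-P\rangle\le0$. The true law of $y$ given $\lambda$ is within $CN^{-2}$ of such a $\tilde P$. So, for an honest session,
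\[
\E T\le-\tfrac12\E_\pi\eta^2+CN^{-2},\qquad T^2\le2\eta^2\le4 .
\]
The bots change $\sum_uT$ by at most $4\varepsilon N$. Apply Bernstein's concentration inequality and a union bound over $\calN$. With probability at least $1-1/N$, for all $I'\in\calN$,
\[
\sum_uT_{I^\circ,I'}(\lambda_u,y_u)\le-\frac N4\,\E_\pi\eta_{I^\circ,I'}^2+\Gamma,\qquad\Gamma=CM\log N+4\varepsilon N .
\]
The criterion of \LB{} is then at most $\Gamma$ at $I^\circ$, and hence at $\hat I$. By antisymmetry,
\[
\frac N4\,\E_\pi\eta^2_{I^\circ,\hat I}-\Gamma\le\sum_uT_{\hat I,I^\circ}(\lambda_u,y_u)\le\Gamma .
\]
Apply Proposition~\ref{prop:sep} to $(\hat I,I^\circ)$, and use $d(\hat I,I)\le d(\hat I,I^\circ)+CN^{-2}$.
\end{proof}

\subsection{Lower Bound}

Let $\Risk=\inf_{\hat I}\sup\E\,d(\hat I,I)^2$. The infimum is over all estimators, and the supremum is over all instances without bots that satisfy Assumption~\ref{ass}.

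\begin{theorem}\label{thm:lower}
Let $b\ge1$, and let $\kappa$ be small enough in terms of $k$ and $R$. For every integer $m$ with $C\le m\le(\log N)^2$,
\[
\Risk\ge c\,\min\Big\{\exp\big(-Cm^{b/k}\log^2m\big),\ \ 2^m\frac MN\Big\}.
\]
\end{theorem}

The proof shows that, on almost all lists with blocks of length at most $m$, a small change of the catalog can be hidden exactly by a change of $\mu_\lambda$. We use the Remez inequality of Brudnyi and Ganzburg \cite{brudnyi}. If $V\subset\mathbb R^k$ is a convex body and $q$ is a polynomial of degree at most $D$ with $\max_V|q|=1$, then
\begin{equation}\label{eq:remez}
\mathrm{vol}\{s\in V:|q(s)|\le\theta^D\}\le4k\theta\,\mathrm{vol}(V)\qquad(0<\theta<1).
\end{equation}

\begin{proof}
Put $D=\lceil km^{b/k}\rceil$, $\theta=m^{-2\log m}$ and $V=[-2,b+2]^k$. Write $\|q\|_1$ for the sum of the absolute values of the coefficients of $q$. Recall that $\|q\|_1\le C^D\max_{[-1,1]^k}|q|$ when $\deg q\le D$.

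A list is \emph{short} if all its blocks have length at most $m$. A short list is \emph{good} if for each pattern $y$ there is a polynomial $p_y$ with
\[
\deg p_y\le bD,\qquad\|p_y\|_1\le(C/\theta)^{bD},\qquad p_y(s(y'))=\mathbf 1\{y'=y\}\ \text{ for all }y' .
\]

\emph{Step 1: random short lists are good.}
Fix block lengths at most $m$. Pin an arbitrary embedding at one position, and put independent uniform points of the cube at all others. We claim that the list is good except with probability $Cm^{b+k}\theta$.

Fix $y$ and $t$, and let $\Sigma=\{s(y'):y'_t\ne y_t\}$. The space of polynomials of degree at most $D$ has dimension $\binom{D+k}k>m^b$. So some $q_t$ in this space vanishes on $\Sigma$ and has $\max_V|q_t|=1$.

Suppose first that position $(t,y_t)$ is not pinned. Its point is independent of $\Sigma$, and given the other points, $s(y)$ is uniform on a unit cube inside $V$. By \eqref{eq:remez}, $|q_t(s(y))|\ge\theta^D$ except with probability $C\theta$.

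Suppose next that it is pinned. Generate the other points of block $t$ as $X_j+\zeta$, with independent $X_j$ uniform on $[-1/m,1]^k$ and a common $\zeta$ uniform on $[0,1/m]^k$. The original law is at most $(1+1/m)^{km}\le e^k$ times this one. The set $\Sigma-\zeta$ does not depend on $\zeta$. Choose $q$ vanishing on it with $\max_V|q|=1$, and put $q_t(s)=q(s-\zeta)$. Since $\zeta$ has density $m^k$, \eqref{eq:remez} gives $|q_t(s(y))|\ge\theta^D$ except with probability $Cm^k\theta$.

In both cases $\|q_t\|_1\le C^D$. Every $y'\neq y$ differs from $y$ in some block, so we may take $p_y=\prod_tq_t/q_t(s(y))$. A union bound over $y$ and $t$ proves the claim.

\emph{Step 2: the catalog and the law of lists.}
Draw $I_1,\dots,I_M$ independently and uniformly. Fix short block lengths, a position and an item $i$. Among lists of these lengths with $i$ at that position, consider the fraction that are not good. Given $I_i$, its mean is at most $Cm^{b+k}\theta+(bm)^2/M$, where the last term accounts for repeated items. Changing any other embedding changes this fraction by at most $bm/M$.

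Since $M\ge N^\kappa$ and $1/\theta=N^{o(1)}$, McDiarmid's inequality and a union bound show that all these fractions are at most $m^{-\log m}$ with probability $1-o(1)$. By Chernoff's bound, also with probability $1-o(1)$, every cell of every grid with $H^k\le\sqrt M$ holds at most $2M/H^k$ items, and at least $M/(4H^k)$ items of index at most $M/2$.

Fix a catalog $I$ with these properties. Let $\calE$ be the set of short lists that are not good. The weights $(2M)^{-|\lambda|}$ sum to one, and we let $\pi$ be this law conditioned on $\lambda\notin\calE$. It satisfies the third condition of Assumption~\ref{ass}. It gives mass at most $2b\,2^{-m}$ to lists that are not short.

Let $0<\delta\le1/2$. For $\sigma\in\{0,1\}^M$ with $\sigma_i=0$ for $i\le M/2$, form $I^\sigma$ by moving item $i$ a distance $\sigma_i\delta$ along the first axis, towards the middle of the cube. Every $I^\sigma$ is well spread. The lower bound on cell counts comes from the items that never move. For the upper bound, the items in a cell come from three of its translates, and each translate meets at most $2^k$ cells.

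\emph{Step 3: hiding the perturbation.}
Let $f_0$ be the uniform density on the ball of radius $R$. Let $P^\sigma_\lambda$ be the law of $y$ given $\lambda$ under $I^\sigma$ and $f_0$. The log-ratio of $P^\sigma_\lambda$ and $P^0_\lambda$ is at most $C\delta$ in absolute value.

Fix a good list. On the ball, put
\[
\chi(U)=(1-|U|^2/R^2)^{bD+1},\qquad\hat\chi(s)=\int e^{U\cdot s}\chi(U)\,dU,\qquad g_y=\frac{p_y(-\nabla)\chi}{\hat\chi(s(y))}.
\]
The derivatives of $\chi$ of order at most $bD$ vanish on the boundary. Integration by parts therefore gives $\int e^{U\cdot s(y')}g_y\,dU=\mathbf 1\{y'=y\}$. These derivatives are bounded by $(CD)^{CD}$, and $\hat\chi\ge\int\chi\ge cD^{-k}$ by symmetry and Jensen's inequality. Hence
\[
\sup|g_y|\le K:=\exp\big(Cm^{b/k}\log^2m\big).
\]

Let $s^\sigma$ and $Z^\sigma$ refer to $I^\sigma$, and assume $\delta\le c\,m^{-2b}/K$. The matrix $W_{y'y}=\int e^{U\cdot s^\sigma(y')}g_y\,dU$ has at most $m^b$ rows, and each entry is within $CK\delta$ of the identity. So $Wx=P^0_\lambda-P^\sigma_\lambda$ has a solution with $\max_y|x_y|\le C\delta$. Define
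\[
f=f_0+Z^\sigma\sum_yx_yg_y .
\]
Since $Z^\sigma\le Cm^b$, we have $|f-f_0|\le f_0/2$. By construction, $\int e^{U\cdot s^\sigma(y)}f/Z^\sigma\,dU=P^0_\lambda(y)$ for every $y$. Summing over $y$ shows that $f$ is a probability density. Its covariance is at least half that of $f_0$, so it belongs to $\calM_\lambda$.

Instance $\sigma$ uses the catalog $I^\sigma$, the law $\pi$, the density $f$ on good lists, and $f_0$ on lists that are not short. It satisfies Assumption~\ref{ass}. On good lists the law of $y$ does not depend on $\sigma$. On the others its Kullback--Leibler divergence from $P^0_\lambda$ is at most $C\delta^2$. So the divergence of the whole sample from that of instance $0$ is at most $CN2^{-m}\delta^2$.

\emph{Step 4: reduction to testing.}
Write $\|\cdot\|$ for the root mean square over items. We claim that if $d(\hat I,I^\sigma)\le\alpha$ and $d(\hat I,I^{\sigma'})\le\alpha$, then $\|I^\sigma-I^{\sigma'}\|\le C\alpha$. We may assume that $\alpha$ is below a small constant.

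Let $A,A'$ be the two optimal affine maps, and put $Y=A(\hat I)$. On the items $i\le M/2$, the two catalogs agree and have covariance at least $c\,\Id$. So $Y$ has bounded mean and covariance at least $c\,\Id$ there, and $A$ is invertible. The affine map $A'A^{-1}-\Id$, evaluated at $Y$, has root mean square $O(\alpha)$ on these items. Its coefficients are therefore $O(\alpha)$. This gives $\|A'(\hat I)-A(\hat I)\|\le C\alpha$, and the claim follows.

By the Varshamov--Gilbert bound, there are $e^{cM}$ vectors $\sigma$ with pairwise $\|I^\sigma-I^{\sigma'}\|\ge c\delta$. Take $\delta^2=c\min\{m^{-4b}K^{-2},\,2^mM/N\}$. Fano's inequality \cite[Ch.~2]{tsybakov} shows that, under one of these instances, $d(\hat I,I^\sigma)\ge c\delta$ with probability at least $1/2$.
\end{proof}

The hard instances can be produced by the browsing process. Draw $U$ from $f_0$, choose $a_t(U)$ so that $e^{a_t+U\cdot I_i}$ averages to one over the catalog, and take $\rho_t(i\mid U)=(1+e^{a_t+U\cdot I_i})/(2M)$. By \eqref{eq:browse}, the joint density of $(U,\lambda)$ is within constant factors of $f_0\,(2M)^{-|\lambda|}$. It remains to drop the exceptional lists and to log each other session with a suitable probability, which is bounded below and depends only on $(U,\lambda)$.

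\section{Rates and Comparison}\label{sec:results}

\paragraph{Rates.} Optimizing the two theorems gives the threshold.

\begin{corollary}\label{cor}
Let $k\ge3$ and let $\kappa$ be small enough. Then $\Risk=(M/N)N^{o(1)}$ if $b\ge k$, and $\Risk=N^{-o(1)}$ if $b<k$. More precisely, the lower bounds of Table~\ref{tab} hold for all $b\ge1$, and the upper bounds hold for all $b\ge3$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Blocks per user & Lower bound on $\Risk$ & Upper bound on $\Risk$\\
\midrule
$b<k$ & $\exp(-Cn^{b/k}\log^2n)$ & $\exp(-c\,n^{b/k})$\\[2pt]
$b=k$ & $\frac MN\exp(c\,n/\log^2n)$ & $\frac MN\exp(Cn/(\log n)^{1-1/k})$\\[2pt]
$b>k$ & $\frac MN\exp(c\,(n/\log^2n)^{k/b})$ & $\frac MN\exp(Cn^{k/b})$\\
\bottomrule
\end{tabular}
\caption{Minimax mean squared error of the item embeddings, with $n=\log N$.}
\label{tab}
\end{table}

\begin{proof}
Since $d^2\le k$, the failure event of Theorem~\ref{thm:upper} contributes at most $k/N$ to the risk. For the three upper bounds, take $\ell$ to be the integer part of $cn$, $Cn/(\log n)^{1-1/k}$ and $Cn^{k/b}$ respectively. In Theorem~\ref{thm:lower}, take $m=\lceil\log_2N\rceil$ if $b<k$, and $m=\lfloor c(n/\log^2n)^{k/b}\rfloor$ otherwise.
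\end{proof}

For $k\le2$, Theorem~\ref{thm:upper} shows that three blocks suffice. With bots and $b\ge\max(k,3)$, choose $\ell$ in the same way with $n=-\log(\varepsilon+M\log N/N)$. As $\varepsilon\to0$, the squared error is then at most $(M/N+\varepsilon)^{1-o(1)}$, whichever items the bots target.

\paragraph{Compared Approaches.}
\begin{itemize}
\item \SO{} \cite{saros21,saros22} introduced the blocks and the activity thresholds studied here. Its guarantees concern optimization of a ranking loss, and bots do not enter them.
\item Collaborative ranking \cite{park,negahban} estimates the whole preference matrix from randomly sampled comparisons or choices. For example, \cite{park} needs about $k\log^2N$ comparisons per user to reach a fixed accuracy. These error bounds vanish only if the number of observations per user grows.
\item One-sided matrix completion \cite{cao} recovers the item factors from two entries per user, and is the closest in aim. It relies on observations that are linear in $U$ and sampled independently of $U$. Neither holds here.
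\item Conditional logit \cite{chamberlain,dano} removes $U$ by comparing two patterns with exactly the same $s(y)$, for known loadings. Matching approximately, as \cite{honore} do for dynamic panels, gives polynomially slower rates. Step 2 of Proposition~\ref{prop:sep} starts from this idea. Here the loadings are unknown, and \eqref{eq:grad} lets a match of precision $1/\mathrm{polylog}\,N$ deliver polynomial accuracy.
\item Functional differencing, its approximate form, and higher-order orthogonalization \cite{bonhomme,dhaene,bjw} treat general incidental parameters. For example, \cite{bjw} obtain the parametric rate with $T$ observations per unit when $N=o(T^q)$, for any fixed order $q$. In our setting the number of clicks and the mean session length stay bounded, while the number of unknown item parameters grows.
\item It is classical that stopping at a success enlarges the class of functions that can be estimated without bias \cite{degroot}. Corollary~\ref{cor} is a related effect of the stopping rule. If sessions with a block longer than a fixed $m$ are discarded, the instances of Theorem~\ref{thm:lower} become indistinguishable.
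\end{itemize}

\section{Conclusion}

We proved two results about learning over click-terminated blocks. First, $\max(k,3)$ clicks per user suffice to learn $k$-dimensional item embeddings at nearly the parametric rate, with unknown personalized exposure and in the presence of bots. Second, with fewer than $k$ clicks no polynomial rate is possible under the same assumption. For $k\ge3$, the critical value of the lower activity threshold is therefore the embedding dimension.

The results have limits. \LB{} is an exhaustive search that relies on rare long blocks, and its constants deteriorate with $k$. We make no claim that \SO{} or any efficient method attains these rates. The model does not cover exposure that reacts to earlier clicks in the same session. The lower bound uses exceptional lists of vanishing total mass, while the upper bound holds with or without them. Whether $b<k$ still forces a polynomial loss when no list may be excluded remains open.

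\end{document}
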